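# A Short Convergence Proof for the Reduced Dimension Path Following Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The method of Zhang and Feng for $F(x)=0$ follows the Newton homotopy curve with two kinds of steps and no corrector iteration. Assume that $DF$ is Lipschitz and that the curve is a regular finite arc ending at a nonsingular zero. We prove that the method converges when its tolerances are sufficiently small and two misprinted step lengths are corrected. Both kinds of steps are perturbed Euler steps for the same vector field, so one error estimate carries the iterates to a neighborhood of the zero.

## §1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$, $n\ge2$. A zero of $F$ may be sought by following the curve $F(x)=(1-t)F(x_0)$ from a given point $x_0$. Zhang and Feng [1] do this with signed, damped Newton steps, and change to tangent steps where $DF$ is nearly singular. Their main result, [1, Theorem 4.4], is that this method converges.

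Their proof, the only one known to us, builds a tube of integral curves and cuts it into regular and nearly singular pieces. On the regular pieces it follows the rise or fall of the first component of $F$. On the others it estimates angles and differentiates the nearest point projection onto the curve. It also uses perturbation bounds for pseudo-inverses and kernels, and the Kantorovich theorem.

We replace these arguments by one observation. Away from the zero, either kind of step is a positive multiple of the unit tangent, up to a small relative error (Lemma 2.1). The error estimate for Euler's method therefore applies, however the two kinds alternate. The switching rule has to be examined only once, near the zero. The proof needs no second derivatives, and $DF$ may be singular at infinitely many points of the curve.

Theorem 4.1 is the convergence theorem, and Corollary 4.2 specializes it to the parameters of [1]. Two points in the statement of [1] need care. We correct two formulas for step lengths (§3), and we read "small enough" in this order: first the tube radius $\delta$, then the determinant threshold $d$. The examples in §5, which the proof does not use, show that a correction and a smallness condition are both needed under our hypotheses.

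The tools are classical. The signed Newton direction goes back to Branin [2] and Smale [3], and its tangency to the homotopy curve is treated by Keller [4] and by Garcia and Gould [5]. Hirsch and Smale [6] give conditions for the curve to exist, and algorithms that follow it to a zero. Zhang and Yu [7] compare damped Newton and homotopy iterates. For the convergence of small-step methods with a corrector, see [8, Chapter 5] and [9, §3.4]. Our error recursion is the usual one for Euler polygons [10, §I.7]. What we add is the reduction of the switching method to that recursion.

Norms are Euclidean, and balls are closed. We write
$$F=\binom{F_1}{G},\qquad J=\det DF,\qquad \sigma=\operatorname{sign}J,\qquad A^+=A^T(AA^T)^{-1},$$
where $G$ has $n-1$ components.

## §2. The Curve and Its Tangent Field

Throughout, $F$ is $C^1$ and $DF$ has a Lipschitz constant $K>0$. Thus
$$\|F(x+h)-F(x)-DF(x)h\|\le \tfrac12K\|h\|^2. \tag{2.1}$$

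Let $\Omega=\{x:\operatorname{rank}DG(x)=n-1\}$. Expansion by cofactors defines a vector $w(x)$ such that
$$\det\binom{y^T}{DG(x)}=-y\cdot w(x)\qquad\text{for all }y.$$
Its entries are polynomials in those of $DG$, and on $\Omega$ it spans $\ker DG$. On $\Omega$ put
$$u=w/\|w\|,\qquad v=DG^+G.$$
Then $u$ is the oriented unit tangent of [1]. It is locally Lipschitz, and
$$J=-\|w\|\,\nabla F_1\cdot u. \tag{2.2}$$

Our standing hypothesis is the following.

**(H)** *There is a curve $c:[0,L]\to\Omega$, $L>0$, from $x_0$ to a zero $x^*$ of $F$, such that*
$$c'=u(c),\qquad G(c)=0,\qquad F_1(c(s))>0\ \text{ for }s<L,\qquad J(x^*)>0.$$

We denote its image by $\Gamma$.

The assumptions of [1] imply (H). There the equations are rotated so that $F(x_0)=(\|F(x_0)\|,0,\dots,0)^T$. The curve $c$ is the projection, parametrized by arc length, of a finite arc of zeros of
$$H(t,x)=F(x)-(1-t)F(x_0),\qquad 0\le t\le1,$$
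followed up to the first zero $x^*$ of $F$. Along it $DH$ has rank $n$, while $J(x_0)>0$ and $J(x^*)\ne0$. Hence $G(c)=0$, and $0<F_1(c(s))\le F_1(x_0)$ for $s<L$. The last $n-1$ rows of $DH$ are $(0,DG)$, so $c$ lies in $\Omega$ and $c'=\pm u(c)$ with a constant sign. At both ends $(F_1\circ c)'\le0$. By (2.2), this inequality at $s=0$ forces the plus sign, and at $s=L$ it then gives $J(x^*)>0$.

**Lemma 2.1.** *At a point of $\Omega$, let $\Delta$ satisfy $DG\,\Delta=-G$. Then*
$$\Delta=\alpha u-v,\qquad |\alpha|\le\|\Delta\|.$$
*Suppose also that $J\ne0$ and $\nabla F_1\cdot\Delta=-\sigma F_1$. If $a>0$, $F_1\ge2a\|\nabla F_1\|$ and $\|v\|\le a$, then $\alpha\ge a$.*

*Proof.* We have $\Delta+v\in\ker DG$ and $v\perp\ker DG$, which gives the first assertion. By (2.2), $-\sigma\nabla F_1\cdot u=|\nabla F_1\cdot u|>0$. Taking the scalar product of $\Delta=\alpha u-v$ with $-\sigma\nabla F_1$, we get
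$$\alpha\,|\nabla F_1\cdot u|=F_1-\sigma\nabla F_1\cdot v\ge a\|\nabla F_1\|\ge a\,|\nabla F_1\cdot u|.\qquad\square$$

## §3. The Algorithm

The method of [1] has parameters $d,\mu,M>0$ and $\eta\ge0$. It starts at $x_0$ in Step 1, and its moves are $x_{k+1}=x_k+\tau_k\Delta_k$. Functions without an argument are evaluated at $x_k$. We omit the stopping test on $\|F\|$ and study the infinite sequence.

**Step 1.** If $|J|\le d$, store $f=F_1$ and pass to Step 2 without moving. Otherwise move along
$$\Delta_k=-DF^{-1}\binom{\sigma F_1}{G}$$
and repeat Step 1.

**Step 2.** Move along $\Delta_k=u-\varphi v$, where $\varphi=1/\max\{1,\|v\|\}$. Return to Step 1 if
$$|J(x_{k+1})|>d\quad\text{and}\quad \sigma(x_{k+1})\bigl(F_1(x_{k+1})-f\bigr)<-\eta. \tag{3.1}$$
Otherwise repeat Step 2.

The step lengths are designed to keep $g=\|G\|$ at most $\mu$. Put $\varphi=1$ in Step 1. For $q>0$ and $g\le\mu$, the largest $\tau\in[0,1]$ with
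$$(1-\varphi\tau)g+\tfrac12q\tau^2\le\mu \tag{3.2}$$
is
$$\theta=\min\Bigl\{1,\ \frac{\varphi g+\sqrt{\varphi^2g^2+2q(\mu-g)}}{q}\Bigr\}.$$

In Step 1, let $q=KM^2\|F\|^2$. Take $\tau_k=1$ if $F_1\le\mu$, and otherwise
$$\tau_k=\min\Bigl\{\frac{F_1}{q},\ \theta,\ \frac{2}{1+\sqrt{1+2q/F_1}}\Bigr\}. \tag{3.3}$$
In Step 2, let $q=2K$ if $g\neq0$ and $q=K$ if $g=0$. Take
$$\tau_k=\max\{\tau\in[0,\theta]:F_1(x_k+\tau\Delta_k)\ge0\}. \tag{3.4}$$

**Remark.** These are the rules (4.6), (4.7), (4.12) and (4.13) of [1], with two corrections. In $\tau_k^{(2)}$ of [1] the brackets of the quadratic formula are misplaced. In $\tau_k^{(4)}$ a square is missing, $\|V\|$ must mean $\max\{1,\|v\|\}$, and $2\sqrt{\mu/K}$ must be $\sqrt{2\mu/K}$. The corrected values are the ones obtained from the Taylor estimate by which [1] derives them.

**Lemma 3.1.** *Let $KM^2\mu\le1$, and suppose that $g\le\mu$, $F_1\ge-\mu$ and $\varphi=1$ at $x_k\in\Omega$. For a move of Step 1, assume $\|DF^{-1}\|\le M$ and put $\bar\tau=\tau_k$. For a move of Step 2, put $\bar\tau=\theta$. Then*
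$$\frac{\mu}{\mu+q}\le\bar\tau\le1,\qquad \|\bar\tau\Delta_k\|\le\beta:=\sqrt{2\mu/K},\qquad \|G(x_k+\bar\tau\Delta_k)\|\le\mu.$$

*Proof.* In both steps $DG\,\Delta_k=-G$ and $K\|\Delta_k\|^2\le q$. By convexity, (3.2) holds on all of $[0,\theta]$. If $F_1\le\mu$ in Step 1, then $q\le2KM^2\mu^2\le2\mu$, so (3.2) holds at $\tau=1$. In every case, therefore,
$$(1-\bar\tau)g+\tfrac12K\|\bar\tau\Delta_k\|^2\le\mu.$$
This gives the second assertion and, by (2.1), the third.

Since $g\le\mu$, (3.2) holds at $\tau=\min\{1,2\mu/q\}$, so $\theta\ge\mu/(\mu+q)$. When $F_1>\mu$, the other two entries of (3.3) are at least $\mu/q$ and $2/(2+q/\mu)$. Both are at least $\mu/(\mu+q)$. $\square$

## §4. Parameters and Convergence

Fix a compact neighborhood $N$ of $\Gamma$ and numbers $d_0>0$, $\eta_0\ge0$ such that
$$m:=\inf\{F_1(x):x\in N,\ |J(x)|\le d_0\}>\eta_0, \tag{4.1}$$
where $\inf\emptyset=+\infty$. All sufficiently small $N,d_0,\eta_0$ will do, because $F_1>0$ on the compact set $\Gamma\cap\{J=0\}$.

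**Theorem 4.1.** *Assume (H) and (4.1). There is $\mu_0>0$, independent of $d$, $\eta$ and $M$, with the following property. Suppose that*
$$0<d\le d_0,\qquad 0\le\eta\le\eta_0,\qquad 0<\mu\le\min\{\mu_0,\,1/(KM^2)\},$$
*and that $\|DF^{-1}\|\le M$ on $\{x\in N:\|G(x)\|\le\mu,\ |J(x)|>d\}$. Then the iterates of §3 are well defined, lie in $N\cap\{\|G\|\le\mu\}$, and converge to $x^*$. All but finitely many moves are full Newton steps.*

*Proof.* **Constants.** Since $F_1(x^*)=0$, (H) and (4.1) give $J(x^*)>d_0$. Choose a ball $B\subset N$ about $x^*$, of radius $\rho\in(0,L)$, on which
$$J>d_0,\qquad F_1<m-\eta_0,\qquad \|x-DF(x)^{-1}F(x)-x^*\|\le\tfrac12\|x-x^*\|. \tag{4.2}$$
The last condition can be met because, by (2.1), its left side is at most $\frac12K\|DF(x)^{-1}\|\,\|x-x^*\|^2$.

Put $\ell=L-\rho/2$. Choose $r\in(0,\rho/2]$ so that the closed $r$-neighborhood $T$ of $c([0,\ell])$ lies in $N\cap\Omega\cap\{F_1>0\}$. By compactness, $u$ has a Lipschitz constant $\Lambda\ge1$ on $T\cup\Gamma$, and there are $a\in(0,1]$ and $\gamma$ with
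$$F_1\ge2a\|\nabla F_1\|,\qquad \|DG^+\|\le\gamma\qquad\text{on }T.$$
Since $\beta=\sqrt{2\mu/K}$, we can choose $\mu_0$ so that $\mu\le\mu_0$ implies
$$\beta\le1,\qquad \gamma\mu\le a\beta,\qquad 2\beta e^{\Lambda L}\le r. \tag{4.3}$$
Now fix the parameters. As $q$ is bounded on $N$, there is $\tau_*>0$ with $\mu/(\mu+q)\ge\tau_*$ on $N$ in both steps.

**The iterates reach $B$.** We construct numbers $s_k\in[0,L]$ such that
$$x_k\in T,\qquad \|G(x_k)\|\le\mu,\qquad E_k:=\|x_k-c(s_k)\|+2\beta\le2\beta e^{\Lambda s_k}. \tag{4.4}$$
For $k=0$ take $s_0=0$. Suppose that (4.4) holds and that $s_k\le\ell$.

By (4.3), $\|v\|\le a\beta\le a\le1$. So $\varphi=1$ and Lemma 3.1 applies. Also $E_k\le r$, so the ball of radius $\beta$ about $x_k$ lies in $T$, where $F_1>0$. Thus (3.4) does not shorten the step, and in either step
$$\tau_k\ge\tau_*,\qquad \|x_{k+1}-x_k\|\le\beta,\qquad x_{k+1}\in T,\qquad \|G(x_{k+1})\|\le\mu.$$

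Write $\Delta_k=\alpha u-v$. Then $\alpha\ge a$: in Step 1 this is Lemma 2.1, and in Step 2 we have $\alpha=1$. With $h=\tau_k\alpha$, the move is a perturbed Euler step:
$$x_{k+1}=x_k+h\bigl(u(x_k)-v/\alpha\bigr),\qquad a\tau_*\le h\le\beta,\qquad \|v/\alpha\|\le\beta.$$
Put $s_{k+1}=s_k+h$, so that $s_{k+1}\le\ell+\beta\le L$. Since $c'=u(c)$ has norm one, for $s_k\le s\le s_{k+1}$ we have
$$\|u(x_k)-v/\alpha-c'(s)\|\le\Lambda\bigl(\|x_k-c(s_k)\|+\beta\bigr)+\beta\le\Lambda E_k.$$
Integration over this interval gives $E_{k+1}\le(1+\Lambda h)E_k\le e^{\Lambda h}E_k$. This proves (4.4) for $k+1$.

Each move increases $s_k$ by at least $a\tau_*$, so we arrive at an index $k\ge1$ with $s_k>\ell$. Then $\|x_k-x^*\|\le r+(L-s_k)\le\rho$, that is, $x_k\in B$.

**Convergence in $B$.** At this point the method is in Step 1. Indeed, if Step 2 produced $x_k$, then $f$ was stored at a point of $N$ with $|J|\le d$. Hence $f\ge m$, and (4.2) shows that $x_k$ passed the test (3.1).

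Now suppose the method is in Step 1 at a point $x_j\in B$ with $\|G(x_j)\|\le\mu$ and $F_1(x_j)\ge-\mu$, as it is for $j=k$. Since $J>d$ on $B$, it moves in the Newton direction and stays in Step 1. Lemma 3.1 gives $\tau_*\le\tau_j\le1$ and $\|G(x_{j+1})\|\le\mu$. By (4.2),
$$\|x_{j+1}-x^*\|\le(1-\tau_j)\|x_j-x^*\|+\tfrac12\tau_j\|x_j-x^*\|\le(1-\tfrac12\tau_*)\|x_j-x^*\|.$$
Either $\tau_j=1$ or $F_1(x_j)>\mu$, so (2.1) gives
$$F_1(x_{j+1})\ge(1-\tau_j)F_1(x_j)-\tfrac12K\beta^2\ge-\mu.$$
The same conditions therefore hold at $x_{j+1}$, and by induction $x_j\to x^*$. For large $j$ we have $F_1(x_j)\le\mu$, and hence $\tau_j=1$. $\square$

It remains to check the particular parameters of [1]. They are defined when $\Gamma$ contains a finite, nonzero number of singular points of $DF$.

Let $\mathcal N_\delta$ be the set swept out in time $[0,L]$ by the flow of $u$, starting from the disc of radius $\delta$ normal to $\Gamma$ at $x_0$. The set $C(d)=\mathcal N_\delta\cap\{|J|\le d\}$ is covered by fixed disjoint balls about the singular points, which divide it into pieces $C_i(d)$. Let $B^*$ be a ball about $x^*$ on which $|J|>d$ and $F$ has no other zero. Then
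$$\begin{gathered}
\eta=\max_i\Bigl(\max_{C_i(d)}F_1-\min_{C_i(d)}F_1\Bigr),\qquad
M=\sup_{(\mathcal N_\delta\setminus C(d))\cup B^*}\|DF^{-1}\|,\\
\mu=\min\Bigl\{\frac1{4KM^2},\ \frac12\min_{C(d)}F_1,\ \frac12\min_{\partial B^*}\|F\|\Bigr\}.
\end{gathered}\tag{4.5}$$
(The printed formula for $M$ omits the first regular piece of the tube, but the proof in [1] uses the bound there too.)

Call $(\delta,d)$ *admissible* if it satisfies conditions (4.1)–(4.4) of [1]. Of their inequalities we need only $d<J(x_0)$, $d<J(x^*)$ and $\eta<\min_{C(d)}F_1$.

**Corollary 4.2** (the theorem of Zhang and Feng). *In this setting, assume (H) and let $(\delta,d_0)$ be admissible. For every sufficiently small $d>0$ and every choice of $B^*$, the method of §3 with the parameters (4.5) converges to $x^*$.*

*Proof.* For $0<s<L$, points near $c(s)$ flow back to the disc, so $c(s)$ is interior to $\mathcal N_\delta$. Add to $\mathcal N_\delta$ two balls, about $x_0$ and $x^*$, on which $J>d_0$. This gives a compact neighborhood $N$ of $\Gamma$ satisfying (4.1), with $\eta_0$ the value of $\eta$ at $d_0$.

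The pieces $C_i(d)$ shrink with $d$, so $\eta\le\eta_0$. As $d\to0$ we have $M\to\infty$, because $\|DF^{-1}\|$ is unbounded along $\Gamma$ before the first singular point. For small $d$, therefore, $M$ also bounds $\|DF^{-1}\|$ on the two added balls, and $\mu\le1/(4KM^2)\le\mu_0$. Theorem 4.1 applies. $\square$

**Remark.** The same bound on $d$ serves for any thinner tube that contains $\mathcal N_\delta\cap\{\|G\|\le\mu\}$. An inclusion of this kind is tacit in [1], where the bound on $G$ is what confines the iterates to the tube. If $\Gamma$ has no singular point, (4.5) does not define $\eta$, but Theorem 4.1 applies as it stands.

## §5. Examples

Both examples are smooth planar maps, written in coordinates $x=(\xi_1,\xi_2)$. They satisfy (H) and have Lipschitz derivatives. We do not impose the conditions at infinity from [6], which [1] uses to obtain the curve.

**Example 5.1** (the printed length of Step 2). Let $p$ be smooth, with $p(t)=t$ outside $(2,\frac52)$ and $2<p<\frac52$ inside. Let $p'$ have exactly two zeros, both simple, and call the larger one $b$. Put
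$$K=\sqrt{1+\max|p''|^2},\qquad A=3K,\qquad F=\bigl(p(\xi_1),\ A\xi_2-\tfrac12\xi_1^2\bigr).$$
The curve runs from $x_0=(3,9/(2A))$ to $x^*=0$, and $J=Ap'(\xi_1)$. Use (4.5) with $d$ small.

A move of Step 1 has length at most $\beta<1/(KM)$, so it cannot cross the singular line $\xi_1=b$. By Corollary 4.2, Step 2 is therefore called. At its first call $\xi_1\to b$ as $d\to0$. Also $G<0$ there, because
$$G(x+\tau\Delta)=(1-\tau)G(x)-\tfrac12\tau^2(\Delta^{(1)})^2,$$
where $\Delta^{(1)}$ is the first coordinate of $\Delta$.

Now use $\tau_k^{(4)}$ as printed in [1], with $V=v$. Since $g/\|v\|=\|DG\|\ge3K$, it equals $1$. For small $d$ the new point has $1<\xi_1<\frac74$ and $g>\frac14$. As $f>2$ and $\eta\to0$, the method returns to Step 1. There $g^2+2q(\mu-g)<0$, since $M\to\infty$, and the next step length is not real.

**Example 5.2** (admissibility alone is not enough). Let $p$ be smooth with $p''$ bounded, $p(t)=1+t$ for $t\le1$, and $p(3)=0$. Let its only critical point be a nondegenerate maximum of height less than $3$. Let $\psi$ be smooth and nonincreasing, with $\psi(0)>0$, $|\psi'|<\frac12$, and $\psi=0$ on $[1,\infty)$. Put
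$$F=\bigl(\xi_1+p(\xi_2),\ \xi_1\xi_2-\varepsilon^2\psi(\|x\|^2/\varepsilon^2)\bigr),\qquad x_0=(\omega,0),\quad 2\le\omega\le3.$$
One constant $K\ge1$ serves for all $\varepsilon$.

The curve follows the $\xi_1$-axis, turns inside the disc $\|x\|\le\varepsilon$, and climbs the $\xi_2$-axis to $(0,3)$. For $\xi_2\le1$ we have $J=(\xi_1-\xi_2)(1+2\psi')$. So the curve has two singular points, one on the diagonal and one at the maximum of $p$.

Fix $B^*$ and a small $d$. For $\varepsilon<d/2$, the pair $(\delta,d)$ is admissible for all small $\delta$. Moreover $M\ge1/d$ and $\mu=1/(4KM^2)$, and the limit of $M$ as $\delta\to0$ is independent of $\varepsilon$ and $\omega$.

While the iterates avoid the disc, they stay on the $\xi_1$-axis. Step 1 moves them left by $\beta/M$ until $\xi_1\le d$. Step 2 then moves them toward the origin by $\beta\le d$, so $|J|\le d$ persists and Step 2 is never left.

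Choose $\omega$ not of the form $i\beta/M+j\beta$, with integers $i,j\ge0$, for the limiting values of $\beta$ and $M$. For small $\varepsilon$, and then small $\delta$, the iterates never meet the disc. They end in a cycle of period two across the origin. The same argument applies to the printed step lengths, which here only replace $\beta$ by $\sqrt2\,\beta\le d$ in Step 2.
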